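\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand*{\Dbar}{\overline{D}}
\newcommand*{\Pbar}{\overline{P}}

\title{A simpler proof of equilibrium selection in a duopoly where better quality costs less}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two firms compete in prices, each privately knowing whether it has good quality and low cost or bad quality and high cost. Suppose that the quality premium weakly increases in a consumer's valuation, that the high cost lies between the lowest valuation for good quality and the highest for bad, and that the good type's monopoly profit rises with price up to that cost. \citet{heinsalu2019} shows that the Intuitive Criterion, applied at the most favourable belief, then selects unique pricing strategies: bad types price at their cost and good types randomise below it. This paper gives a simpler, self-contained proof. The criterion is used once, to obtain one bound on profit. The good types' price distribution then follows without a case analysis of the gaps or endpoints of its support.
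\end{abstract}

When better products are cheaper to make, a low price can convince buyers of high quality. \citet[Theorem~9]{heinsalu2019} determines where such signalling leads in a duopoly with independent private types and heterogeneous consumers. Among the perfect Bayesian equilibria, symmetric or not, the Intuitive Criterion leaves a single pair of pricing strategies. A bad firm sets its marginal cost, and a good firm draws a lower price from an explicit distribution.

This paper reproves that theorem under its original assumptions. The quality premium is nonnegative and weakly increasing in valuation. The bad type's cost is at least the lowest valuation for good quality and below the highest valuation for bad. The good type's monopoly profit strictly increases in price up to that cost. As in the original, the criterion evaluates a deviation at the belief that the deviator is good. Section~\ref{sec:criterion} shows that the theorem needs this reading.

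The proof rests on one inequality: at any price it uses, and at any price up to the bad type's cost, a good firm would not beat its equilibrium profit even if its quality were known and it won every tie. It follows that a bad firm cannot sell against a cheaper rival, so Bertrand competition takes the bad types to their cost. The same inequality implies that the good types share one atomless price distribution, which can then be written down directly. Separation of the types is a by-product. The proof allows any tie-breaking by consumers and includes existence.

\textbf{Literature.}
The theorem is due to \citet{heinsalu2019}, whose proof is the only earlier one I know. Section~\ref{sec:compare} compares the two proofs. That paper attributes a symmetric equilibrium of the same shape, with identical consumers, to \citet{janssen+roy2015}. \citet{heinsalu2018} obtains a related uniqueness result with search costs and a price grid.

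The Intuitive Criterion comes from \citet{cho+kreps1987}, as does the idea of strengthening a signal until imitation stops paying, which is also used in \citet{heinsalu2019}. Undercutting the highest price is the standard route to zero profit in Bertrand competition; see \citet{xu+2026} for a recent general version.

Once the bad types are at cost, the good types face a problem like the model of sales of \citet{varian1980}, for which \citet{baye+1992} prove uniqueness with two firms. Proving uniqueness by first excluding asymmetry is the approach of \citet{chawla+hartline2013} to auctions. No result from these papers is assumed below.

Section~\ref{sec:model} states the model and the refinement. Section~\ref{sec:results} contains the proof.

\section{Model}
\label{sec:model}

The model is that of \citet[Section~2.3]{heinsalu2019}. The firms are $X$ and $Y$, and $j$ always denotes the rival of $i$. Each is independently good ($G$) with probability $\mu_0\in(0,1)$ and otherwise bad ($B$), and only the firm knows its type. Write $i\theta$ for type $\theta$ of firm $i$. Marginal cost is $0$ for $G$ and $c>0$ for $B$.

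There is a unit mass of consumers with unit demand. Their valuations $v$ for bad quality have cdf $F$ with a positive continuous density on $[0,\overline v]$. Good quality is worth $h(v)\geq v$, where $h'\geq1$ and $h(\overline v)>\overline v$. The premium $\delta(v):=h(v)-v$ is therefore continuous, nonnegative and weakly increasing. A monopolist known to be good has the continuous demand and profit
\[
Q(p):=\Pr(h(v)\geq p)=1-F(h^{-1}(p)),\qquad R(p):=pQ(p),
\]
where $h^{-1}(p):=\inf\{v:h(v)\geq p\}$. Assume that $h(0)\leq c<\overline v$ and that $R$ strictly increases on $[0,c]$.

The firms simultaneously choose prices in $[0,P_{\max}]$, where $h(\overline v)<P_{\max}<\infty$, and may randomise. When firm $i$ sets $p$, consumers believe it to be good with probability $\mu_i(p)$, so buying from it gives surplus $v+\mu_i(p)\delta(v)-p$. Not buying gives zero. An \emph{equilibrium} is a perfect Bayesian equilibrium, in which consumers may break ties in any way.

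Given an equilibrium, let $P_i$ be the random price of firm $i$, not conditioned on its type, and let $T_i(p):=\Pr(P_i\geq p)$. Let $D_i(p)$ be its expected demand at $p$, and $\pi_{iG},\pi_{iB}\geq0$ the profits of its types. Optimality and Bayes' rule hold almost surely. So after discarding a set of prices of probability zero, every price with $\mu_i(p)>0$ is optimal for $iG$ and in its support, and every price with $\mu_i(p)<1$ is optimal for $iB$ and in its support. Say that $iG$ \emph{charges} the former prices and $iB$ the latter.

An equilibrium \emph{fails the Intuitive Criterion} if some firm $i$ has a price outside the support of $P_i$ at which, under belief one and however ties are broken, $iG$ earns strictly more than $\pi_{iG}$ and $iB$ strictly less than $\pi_{iB}$. This is the test used in \citet{heinsalu2019}. The explicit conditions on the support and on ties can only make failure harder, and thus uniqueness stronger. The existence proof does not rely on them.

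\section{Results}
\label{sec:results}

In Lemmas~\ref{lem:bound}--\ref{lem:bad}, fix an equilibrium that passes the Intuitive Criterion.

\subsection{A bound on profit}

The most that consumer $v$ would pay firm $i$ if sure of its good quality is
\[
W_i:=h(v)-\max\{0,\;v+\mu_j(P_j)\delta(v)-P_j\}.
\]
Thus $\Dbar_i(p):=\Pr(W_i\geq p)$ is the demand of $i$ under belief one when it wins all ties. This function is weakly decreasing and left-continuous, and
\begin{equation}
\label{eq:demand}
\Dbar_i(p)\geq D_i(p),\qquad \Dbar_i(p)\geq Q(p)T_j(p).
\end{equation}

The first lemma is the only step of the uniqueness proof that invokes the criterion. If the bound failed, then the good type could cut its price until its gain was tiny. For the bad type, the cost of the extra output would outweigh that gain.

\begin{lemma}
\label{lem:bound}
Suppose $iB$ charges no price below $c$. If $p\leq c$ or $iG$ charges $p$, then $p\Dbar_i(p)\leq\pi_{iG}$.
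\end{lemma}
\begin{proof}
Drop the index $i$ and suppose $p\Dbar(p)>\pi_G$. Then
\[
\epsilon:=c\Dbar(p)-\pi_G+\pi_B>0.
\]
For $p\leq c$, this follows from $\pi_B\geq0$. If $G$ charges $p$, then it follows from $\Dbar(p)>D(p)$ and the bad type's incentive constraint $\pi_B\geq\pi_G-cD(p)$.

A price cut lowers the revenue $s\Dbar(s)$ by at most the size of the cut, and revenue is zero at $s=0$. Descending from $p$ to $0$ in equal steps smaller than $\epsilon$ therefore yields an $s\in(0,p]$ with $\pi_G<s\Dbar(s)<\pi_G+\epsilon$. At this price,
\[
(s-c)\Dbar(s)<\pi_G+\epsilon-c\Dbar(p)=\pi_B.
\]
As price rises to $s$, demand under belief one tends to $\Dbar(s)$, however ties are broken. So on an open interval just below $s$, belief one gives $G$ more than $\pi_G$ and $B$ less than $\pi_B$.

Type $B$ charges no price in this interval: those below $c$ are excluded by hypothesis, and the others yield less than $\pi_B$ even at the largest possible demand. Neither does $G$, because such a price would carry belief one and yield more than $\pi_G$. The interval is thus outside the support, and the equilibrium fails the criterion.
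\end{proof}

Under the hypothesis of Lemma~\ref{lem:bound}, $D_i(p)=\Dbar_i(p)$ at every $p>0$ that $iG$ charges. Belief one and favourable ties never lose a customer, so this equality has the following meaning.
\begin{itemize}
\item[$(*)$] If $iG$ charges $p>0$, then against almost every $P_j$, belief one and favourable ties would add nothing to the sales of $i$ at $p$. In particular, if $P_j$ has an atom at $p$, then $i$ serves the whole market $Q(p)$ when both firms set $p$.
\end{itemize}

\subsection{Pricing by the bad types}

A bad type that pools with the good one might hope to sell against a cheaper rival. The next lemma excludes this by looking at its lowest-valuation customer.

\begin{lemma}
\label{lem:marginal}
Suppose $iB$ charges no price below $c$, and let $p$ be a price it charges.

(a) At $p$, firm $i$ almost surely sells nothing when $P_j<p$.

(b) If $\pi_{iG}>0$, then buying from $i$ at $p$ gives negative surplus to every $v<p$.
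\end{lemma}
\begin{proof}
Both claims are clear if $\mu_i(p)=0$. Otherwise $0<\mu_i(p)<1$ and $iG$ also charges $p$. Consider any $P_j$ for which $(*)$ holds and against which $i$ has positive sales. Let $a$ be the lowest valuation for which buying from $i$ is optimal. Then $a>0$, because $\mu_i(p)h(0)<c\leq p$.

If $\delta(a)>0$, then under belief one, consumer $a$ would strictly prefer to buy from $i$. So would those just below $a$, contrary to $(*)$. Hence $\delta(a)=0$, and the choice of $a$ reads
\[
a-p\geq\max\{0,\;a-P_j\}.
\]
This gives $P_j\geq p$, which proves (a). If $\pi_{iG}>0$, then a $P_j$ of the kind considered exists. Then $p\leq a$, so $\delta$ vanishes on $[0,p]$, which proves (b).
\end{proof}

The usual Bertrand argument now applies to the bad types.

\begin{lemma}
\label{lem:bad}
For each firm, $iB$ charges only $c$, and $\pi_{iG}\geq(1-\mu_0)R(c)>0$.
\end{lemma}
\begin{proof}
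\emph{No price is below cost.} Whenever some price is below $c$, all consumers with $v>c$ buy. If both bad types priced below $c$ with positive probability, then one of them would sell at a loss. So one bad type never does. If the other did, then by Lemma~\ref{lem:marginal}(a) it would sell at a loss when facing the first. Lemmas~\ref{lem:bound} and~\ref{lem:marginal} therefore apply to both firms. Lemma~\ref{lem:bound} and~\eqref{eq:demand} give $\pi_{iG}\geq R(c)T_j(c)\geq(1-\mu_0)R(c)$.

\emph{No price is above cost.} Suppose that with positive probability, $iB$ prices above some $p'\in(c,\overline v)$. In that event, by Lemma~\ref{lem:marginal}(b), firm $j$ setting $p\in(c,p')$ sells to all $v\in(p,p')$. Thus $\pi_{jB}>0$. Then $jB$ prices above $c$, so likewise $\pi_{iB}>0$.

If the good and bad types of a firm charge $g$ and $b$, then their incentive constraints give
\[
1-c/g\leq\pi_B/\pi_G\leq1-c/b,
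\]
so $g\leq b$. The top $\Pbar_i$ of the support of $P_i$ is therefore the supremum of the prices $b$ that $iB$ charges. Each of these satisfies $T_j(b)\geq\pi_{iB}/P_{\max}$ by Lemma~\ref{lem:marginal}(a), so $T_j(\Pbar_i)>0$ by left-continuity. As this holds for both firms, they have the same top price $\Pbar$ and both have an atom there.

Because $g\leq b$, both bad types charge $\Pbar$. There they sell only in a tie, so both firms have positive sales in that tie. By $(*)$, neither good type charges $\Pbar$, so both beliefs at $\Pbar$ are zero. A bad type that slightly undercuts $\Pbar$ then takes its rival's share of the tie as well as its own, whatever belief it induces. This deviation is profitable, a contradiction.
\end{proof}

\subsection{Pricing by the good types}

It remains to find the good types' strategies. Comparing each firm with its rival shows that the two use the same distribution, and $(*)$ then excludes atoms.

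\begin{thm}[\citealp{heinsalu2019}]
\label{thm:unique}
Under the assumptions and the Intuitive Criterion of Section~\ref{sec:model}, an equilibrium passing the criterion exists, and all such equilibria have the same pricing strategies. Type $B$ sets $c$. Type $G$ randomises on $[\underline P_G,c)$, where $R(\underline P_G)=(1-\mu_0)R(c)$, with cdf
\begin{equation}
\label{eq:cdf}
\sigma(p)=\frac1{\mu_0}-\frac{(1-\mu_0)R(c)}{\mu_0R(p)}
=\frac1{\mu_0}-\frac{c(1-\mu_0)[1-F(h^{-1}(c))]}{\mu_0\,p\,[1-F(h^{-1}(p))]}.
\end{equation}
\end{thm}
\begin{proof}
\emph{Uniqueness.} By Lemma~\ref{lem:bad}, $\pi_{iB}=0<\pi_{iG}$. So $iG$ charges only prices in $(0,c]$, as $iB$ would profit from imitating a higher one. A price below $c$ that is charged reveals good quality, so a firm setting $p\leq c$ sells nothing against a cheaper rival. Hence $D_i(p)\leq Q(p)T_j(p)$. Together with~\eqref{eq:demand} and Lemma~\ref{lem:bound}, this gives
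\begin{equation}
\label{eq:key}
R(p)T_j(p)\leq\pi_{iG}\quad\text{for all }p\in[0,c],\text{ with equality if $iG$ charges }p.
\end{equation}

Fix $p\in[0,c]$. If $iG$ charges some $s\geq p$, then~\eqref{eq:key}, applied once to each firm, yields
\[
\pi_{iG}T_i(s)=R(s)T_j(s)T_i(s)\leq\pi_{jG}T_j(s)\leq\pi_{jG}T_j(p).
\]
The supremum of $T_i(s)$ over such $s$ is $T_i(p)$, because every price in $[p,c]$ that firm $i$ charges is either such an $s$ or equal to $c$. Therefore $\pi_{iG}T_i(p)\leq\pi_{jG}T_j(p)$.

Taking $p=0$ for each firm shows that the good types earn the same profit $\pi$. Cancelling it leaves $T_i(p)\leq T_j(p)$. This also holds if $iG$ charges no $s\geq p$, because then $T_i(p)=1-\mu_0$. Interchanging the firms gives $T_X=T_Y$, so the good types have a common cdf $H$. It has no atom, because by $(*)$ each firm would serve the whole market in a tie at that atom.

Let $P$ be the random price of a good type. Since $H$ is continuous, $U:=H(P)$ is uniform on $(0,1)$. The equality in~\eqref{eq:key} becomes
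\[
R(P)=\frac{\pi}{1-\mu_0U}\quad\text{almost surely}.
\]
Now $R(P)\leq R(c)$ forces $\pi\leq(1-\mu_0)R(c)$, and Lemma~\ref{lem:bad} gives the reverse inequality. As $R$ strictly increases on $[0,c]$,
\[
P=R^{-1}\!\left(\frac{(1-\mu_0)R(c)}{1-\mu_0U}\right),
\]
which has the cdf~\eqref{eq:cdf} on $[\underline P_G,c)$.

\emph{Existence.} Because $R$ rises continuously from $R(0)=0$, the price $\underline P_G\in(0,c)$ is well defined and~\eqref{eq:cdf} is a continuous cdf. Let the firms use the stated strategies. Let belief be one below $c$ and zero from $c$ upwards, which agrees with Bayes' rule, and let consumers best respond.

Prices above $c$ sell nothing, so $c$ is optimal for $B$. At $p\leq c$, under any belief and tie-breaking, $G$ earns at most
\[
R(p)T_j(p)=\min\{R(p),\,(1-\mu_0)R(c)\}.
\]
It earns exactly $(1-\mu_0)R(c)$ on $[\underline P_G,c)$, so its strategy is optimal. Under no belief does a price $p\leq c$ benefit $G$ or a price $p>c$ harm $B$, so the equilibrium passes the criterion.
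\end{proof}

Adding the mirror-image test, in which only the bad type gains from a deviation under belief zero, leaves the theorem unchanged. In the equilibrium just constructed, no price gives $B$ a positive profit under belief zero.

\subsubsection{Comparison to the original proof}
\label{sec:compare}

\citet{heinsalu2019} begins with two lemmas, on monotonicity and on positive profit. His proof then uses belief-one deviations five times: against zero profit for a good type, against pooling, against an atom at the good types' highest price, against that price being below $c$, and against unequal lowest prices. For the bad types' price and for atomless mixing, it appeals to standard Bertrand reasoning.

Here Lemma~\ref{lem:bound} is the single such deviation. The lemma on positive profit is replaced by the case $p=c$ of the bound. Of the monotonicity lemma, only the one-line comparison $g\leq b$ remains. The support of the good types is read off from the final formula, so its endpoints need not be located in advance and gaps need not be excluded. The Bertrand steps are written out, and they cover a premium that vanishes at low valuations, in which case a better belief need not raise demand.

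\subsubsection{Comparison to dominance under all beliefs}
\label{sec:criterion}

\citet{cho+kreps1987} exclude a type from a deviation only if it strictly loses under every belief. Below cost, this differs from the test at belief one, because a pessimistic belief may spare the bad type a loss by removing its customers. With that definition, uniqueness can fail.

For example, let $v$ be uniform on $[0,2]$, $h(v)=v+1$, $c=1$ and $\mu_0=3/4$. Let both types of both firms set price $1$ and share the market equally, with belief zero at all other prices. Then $G$ earns $7/16$ and $B$ earns zero. A deviation to $p>1/4$ sells nothing under belief zero, so it does not exclude $B$. A deviation to $p\leq1/4$ benefits neither type under any belief. This is therefore an equilibrium, and it survives the all-beliefs test.

\citet{heinsalu2019} explicitly rejects pooling on the bad type's cost by setting belief to one at lower prices. The criterion in Theorem~\ref{thm:unique} is thus the one to which the original theorem refers.

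\section{Conclusion}

In this duopoly, uniqueness requires only one consequence of the refinement: at the prices it uses and at those up to the bad type's cost, a good firm has nothing to gain from being believed good and winning ties. The rest is price competition. Bad firms cannot sell against cheaper rivals, so they price at cost. Good firms then share an atomless distribution, which their indifference condition determines.

\end{document}
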